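# Worst-Case Link Utilization of Minimum-Delay Routing in Hop-Bounded and Random Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how close to saturation a minimum-delay routing can drive a link when the traffic is light, meaning that some routing keeps every utilization at or below a fixed $\rho<1$. The links are $M/M/1$ queues with capacities within a fixed ratio, and the largest utilization at the optimum is written $1-1/\Lambda$. If the light routing uses paths of at most $h\ge2$ links, then $\Lambda=O(m^\gamma)$ in a network with $m$ links, where $\gamma=\log h/(2\log(h/\rho))$. This exponent is exact for every $\rho$ and $h$.

The main result concerns the random graph with $n$ nodes and edge probability $\Delta/n$, where $\Delta/\log n\to\infty$, whose diameter is about $d=\log n/\log\Delta$. With high probability, the worst case of $\Lambda$ over all light traffic lies between constant multiples of $\sqrt d\,2^{d/2}$ and $\sqrt d\,2^{(1+o(1))d/2}$. It is $\Theta(\sqrt d\,2^{d/2})$ when $\log\Delta\ge\sqrt{\log n}$. In these graphs, therefore, the worst-case queue at the optimum grows exponentially with the diameter.

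## I. INTRODUCTION AND PROBLEM FORMULATION

### A. Basics

Minimum-delay routing spreads the traffic of a data network so as to minimize the mean number of queued packets [2], [3]. The cost of a link becomes infinite at capacity. One therefore expects the optimal routing to keep every link well clear of saturation whenever the traffic allows it.

This expectation is built into the complexity analysis of Antonio, Tsai and Huang [1]. They bound the number of iterations of the path-formulated gradient projection algorithm in terms of the network diameter, and then specialize to random graphs. Their bounds involve the factor $(1-\rho_{\max})^{-15}$, where $\rho_{\max}$ is the largest utilization met during the run, and they take $\rho_{\max}$ to be independent of the number of nodes.

A convergent run approaches the optimal routing, so $\rho_{\max}$ is at least the peak utilization of that routing. The question studied here is whether this peak is itself independent of the network size. Traffic that nearly fills a cut forces a high peak under any routing, so the question is asked for traffic that can be carried with room to spare on every link.

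In general the answer is no. The longest queue at the optimum can grow as a power of the network size, even at diameter two, and the exact exponent is found for traffic that can be carried on short paths. Random graphs of mean degree well above $\log n$ behave differently. There the worst case is governed by the diameter, and each additional unit of diameter multiplies it by about $\sqrt2$.

### B. Formulation of the Problem

*Delay Model*

The network is directed and has $n$ nodes and $m$ links; parallel links are allowed. Link $e$ has capacity $C_e$. The *traffic* consists of a demand $r_w$ for each origin-destination (OD) pair $w$. A *routing* splits each demand among the paths of its pair, and $F_e$ denotes the resulting flow on $e$. A routing is *valid* if $F_e<C_e$ for all $e$. The optimal routing minimizes

$$D(F)=\sum_e\frac{F_e}{C_e-F_e}$$

over the valid routings. By strict convexity, the optimal link flows $F_e^*$ are unique.

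*Preliminary Notation*

$\Lambda_e$ : The quantity $(1-F_e^*/C_e)^{-1}$. The mean queue size of link $e$ at the optimum is $\Lambda_e-1$.

$\Lambda$ : The maximum of $\Lambda_e$ over all links.

$\ell_e$ : The first derivative length of link $e$ at the optimum:
$$\ell_e=\frac{C_e}{(C_e-F_e^*)^2}=\frac{\Lambda_e^2}{C_e}.$$

$\ell_p$ : The sum of $\ell_e$ along the path $p$.

$\mathrm{dist}(u,v)$ : The length of a shortest path from $u$ to $v$ under the lengths $\ell_e$.

*Light Traffic*

Let $0<\rho<1$. The traffic is *$\rho$-routable* if some routing has link flows $F_e^0\le\rho C_e$ for all $e$. It is *$(\rho,h)$-routable* if such a routing uses only paths of at most $h$ links. The problem is to determine how large $\Lambda$ can be for such traffic.

## II. THE OPTIMALITY CONDITION

The following standard fact [2, Chap. 5] is used throughout.

**(OC)** A valid routing is optimal if and only if every path with positive flow is a shortest path for its OD pair under the link lengths $C_e/(C_e-F_e)^2$.

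Condition (OC) can also be used to build examples. A link of capacity one has a prescribed length $\ell\ge1$ exactly when it carries the flow

$$F=1-\ell^{-1/2}.\tag{1}$$

If the flows (1) can be decomposed into shortest paths, then they are optimal for the traffic that those paths carry.

## III. GENERAL CONGESTION ISSUES

### A. Basics

Traffic stays on a congested link when its alternatives are equally long. An alternative with $h$ links is equally long if each of its links has $1/h$ of the length, and those links may in turn be congested by other traffic. The following example repeats this step $J$ times. Define

$$k_0=1,\qquad k_{j+1}=\lceil k_j/\rho\rceil,\qquad\text{so that}\qquad k_j\le\frac{\rho^{-j}}{1-\rho}.\tag{2}$$

**Example 1:** Take the nodes $0,1,\dots,h^J$. For each level $j=0,\dots,J$, join consecutive multiples of $h^{J-j}$, from left to right, by $k_j$ parallel links of capacity one. Give each such link the length $h^{J-j}$, and supply its flow (1) as one-hop traffic. Every path from $u$ to $v$ has length $v-u$, so this routing is optimal and $\Lambda^2=h^J$.

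Level $J$ carries no traffic. Moving the traffic of each other level to the next level uses $h$-hop paths and gives utilizations at most $k_j/k_{j+1}\le\rho$. Hence the traffic is $(\rho,h)$-routable, while $m\le2(h/\rho)^J/(1-\rho)$.

### B. Arbitrary Versus Random Networks

Example 1 relies on a specially designed graph. A random graph offers many alternatives, so one might expect such a cascade to be impossible there.

The cascade survives in a different form, in which it acts on nodes. Suppose that every link of a node $u$ is nearly saturated. The node's own traffic cannot account for this, so $u$ must carry transit traffic. That traffic follows shortest paths, so the neighbors of $u$ must themselves be about half as far from the bulk of the network as $u$ is. Each halving multiplies the number of nodes involved by roughly the degree. The number of halvings is therefore limited by the diameter, and it will be shown that this limit is attained.

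## IV. THE PEAK UTILIZATION OF THE OPTIMAL ROUTING

### A. Notation and Assumptions

Logarithms are natural unless a base is shown, and $y^+=\max\{y,0\}$. The parameters $0<\rho<1$ and $\kappa\ge1$ and the integer $h\ge2$ are fixed, and

$$\gamma=\frac{\log h}{2\log(h/\rho)}<\frac12.$$

An undirected graph is regarded as a network with two opposite links for each edge. The two links may have different capacities and flows. The upper bounds use the following assumptions.

(A1) $1\le C_e\le\kappa$ for every link $e$.

(A2) The traffic is $\rho$-routable.

### B. The Distribution of the Link Lengths

**Lemma 1:** Under (A2), $\sum_e\Lambda_e^2\le m/(1-\rho)^2$.

*Proof:* By (OC), $\sum_eF_e^*\ell_e\le\sum_eF_e^0\ell_e$. Here $F_e^*\ell_e=\Lambda_e^2-\Lambda_e$ and $F_e^0\ell_e\le\rho\Lambda_e^2$. Therefore

$$(1-\rho)\sum_e\Lambda_e^2\le\sum_e\Lambda_e\le\Big(m\sum_e\Lambda_e^2\Big)^{1/2}.\qquad\square$$

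**Lemma 2:** Let (A1) hold, let the traffic be $(\rho,h)$-routable, and put $\Phi(t)=\sum_eC_e(\ell_e-t)^+$. Then, for all $t>1$,

$$(1-t^{-1/2})\,\Phi(t)\le\rho\,\Phi(t/h).$$

*Proof:* Every path $p$ satisfies $\sum_{e\in p}(\ell_e-t)^+\le(\ell_p-t)^+$. A path of at most $h$ links also satisfies $(\ell_p-t)^+\le\sum_{e\in p}(\ell_e-t/h)^+$. Apply the first inequality to the optimal routing and the second to the light routing. By (OC),

$$\sum_eF_e^*(\ell_e-t)^+\le\sum_wr_w(\mathrm{dist}(w)-t)^+\le\sum_eF_e^0(\ell_e-t/h)^+\le\rho\,\Phi(t/h).$$

If $\ell_e>t$, then $\Lambda_e^2>t$, and so $F_e^*>(1-t^{-1/2})C_e$. $\square$

The next lemma builds a cascade on nodes.

**Lemma 3:** Consider an undirected graph with unit capacities. Let the node set $\mathcal S$ induce a rooted tree in which all leaves have depth $J\ge1$ and every non-leaf has at least two children. Call the nodes not in $\mathcal S$ *outside* nodes.

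Let $q\ge1$ be an integer. If $q>1$, suppose that every leaf has at least two outside neighbors and lies on no cycle of $2q+1$ or fewer edges.

Then there is a traffic with $\Lambda^2\ge q2^{J-1}$. The amount that a node originates, and the amount that it terminates, are each at most

- one plus its number of outside neighbors, for a non-leaf;
- one for a leaf, and zero if $q=1$;
- its number of neighbors in $\mathcal S$, for an outside node.

*Proof:* Put $g(v)=q2^{J-\mathrm{depth}(v)}$ on $\mathcal S$ and $g=0$ outside. Give a link $(u,v)$ the length $|g(u)-g(v)|$ if it touches $\mathcal S$, and the length one otherwise. Because the tree is induced, all lengths are at least one. Every path is at least as long as the total variation of $g$ along it.

Use the following paths, with indices taken cyclically:

(a) $c_i\to u\to c_{i+1}$, where $c_1,c_2,\dots$ are the children of a non-leaf $u$;

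(b) $u\to v$ and $v\to u$, where $v$ is an outside neighbor of a non-leaf $u$;

(c) if $q>1$, $v_i\to u\to v_{i+1}$, where $v_1,v_2,\dots$ are the outside neighbors of a leaf $u$.

Every link longer than one lies on exactly one of these paths, and the links of any one path have equal length. Give each path the flow (1) of its links.

All of these paths are shortest. A path of type (a) has length $2g(c_i)$, and any other path between its ends leaves $\mathcal S$, so it has variation at least $2g(c_i)$. A path of type (b) has length equal to the difference of $g$ at its ends. A path of type (c) has length $2q$. A competitor through $u$ has variation at least $2q$, and a competitor avoiding $u$ has at least $2q$ links by the cycle hypothesis.

The routing is therefore optimal by (OC). A link from the root to a child has length $q2^{J-1}$. The bounds on the traffic follow because each path carries less than one unit. When $q=1$, the paths of type (a) between leaves carry nothing. $\square$

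### C. The Main Results

**Theorem 1:** Let (A1) hold and let the traffic be $(\rho,h)$-routable. There is a constant $K=K(\rho,h,\kappa)$ such that, for every $y\ge1$, at most $Kmy^{-1/\gamma}$ links have $\Lambda_e\ge y$. In particular,

$$\Lambda\le(Km)^\gamma.$$

*Proof:* Let $K_0=\prod_{i\ge1}(1-2^{-i/2})^{-1}$, which is finite, and put $K=K_0(2\kappa h)^{1/(2\gamma)}/(1-\rho)^2$. The claim is trivial if $y^2<2\kappa$. Otherwise, let $j\ge0$ be the largest integer with $2\kappa h^j\le y^2$.

Lemma 1 gives $\Phi(1)\le m/(1-\rho)^2$. Applying Lemma 2 at $t=h,h^2,\dots,h^j$ gives

$$\Phi(h^j)\le\frac{K_0\,\rho^jm}{(1-\rho)^2}.$$

A link with $\Lambda_e\ge y$ contributes $\Lambda_e^2-C_eh^j\ge h^j$ to $\Phi(h^j)$. The number of such links is thus at most $K_0m(\rho/h)^j/(1-\rho)^2$. Now use $h/\rho=h^{1/(2\gamma)}$ and $h^j>y^2/(2\kappa h)$. Taking $y=\Lambda$ gives the last assertion. $\square$

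Example 1 has $\Lambda\ge((1-\rho)m/2)^\gamma$, so the exponent is exact even for equal capacities. In that example, however, the shortest-hop routing is already congested, and the algorithm of [1] starts from a shortest-hop routing. The next theorem shows that the same exponent is attained when the starting point is light.

**Theorem 2:** For every $\rho$ and $h$ there are arbitrarily large networks, with traffic, that have the following properties.

(i) Every capacity is $1$ or $32h$, and every demand lies in $[\rho/12,\rho]$.

(ii) Every OD pair has a unique shortest-hop path, and it has $h$ links. Routing on these paths gives utilizations at most $\rho$.

(iii) $\Lambda\ge2^{-1/2}\big((1-\rho)m/11\big)^\gamma$, and $n\le m+1$.

*Proof:* Fix $J\ge1$. A *connector* is a directed path of $h$ links of capacity $32h$ whose interior nodes are new. The unit-capacity links are grouped into *bundles*, and a bundle of level $j$ has $k_j$ links. Level $0$ consists of a single link.

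For each bundle of level $j<J$, make the following additions.

- Add $k_{j+1}$ OD pairs $(s,t)$. Each has its own *private path* of $h$ unit-capacity links, all of whose nodes are new.
- Add two nodes $a$ and $b$. Add connectors from each $s$ to $a$, from $a$ to the tail of each link of the bundle, from the head of each such link to $b$, and from $b$ to each $t$.
- For each $i=1,\dots,h$, declare the $i$th links of the new private paths to be a bundle of level $j+1$.

The links of level $j$ will have a common length $P_j$, with $P_J=1$. For $j<J$, give each added OD pair the demand

$$(k_j/k_{j+1})(1-P_j^{-1/2}),$$

and split it evenly over the $k_j$ routes through $a$, the bundle, and $b$. Each link of the bundle then carries the flow (1) for $P_j$.

Each connector carries at most one unit, so each of its links has length at most $1/(8h)$. The four connectors of a route therefore have a total length $c_j(P_j)\le1/2$, which is continuous in $P_j$. Working back from $j=J-1$, use the intermediate value theorem to choose $P_j\in[hP_{j+1}-\frac12,\,hP_{j+1}]$ with

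$$P_j+c_j(P_j)=hP_{j+1}.\tag{3}$$

By (3), the routes through the bundle are exactly as long as the private paths. By induction on the level, the nodes can be given potentials so that the length of every link is the potential of its head minus that of its tail. In this induction, the tails of a bundle share one potential and its heads share another. All paths with the same ends thus have equal length, and the routing is optimal by (OC).

For $j<J$ one has $P_j\ge3/2$ and $\rho/2\le k_j/k_{j+1}\le\rho$, which gives (i).

A path from $s$ to $t$ other than the private one contains a whole connector and at least one more link. The private paths are disjoint, so (ii) follows.

Finally, $P_j-\frac12\ge h(P_{j+1}-\frac12)$, so $\Lambda^2\ge P_0\ge h^J/2$. There are $h^j$ bundles of level $j$, and each receives at most $5hk_{j+1}$ added links. By (2), $m\le11(h/\rho)^J/(1-\rho)$. The underlying graph is connected, so $n\le m+1$. This proves (iii). $\square$

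A small diameter does not prevent the growth.

**Theorem 3:** Let $b=\lceil2/\rho\rceil$. There are arbitrarily large undirected graphs of diameter two, with unit capacities and $(\rho,4)$-routable traffic, for which

$$\Lambda^2\ge\tfrac12(n/2)^{1/\log_2b}.$$

*Proof:* Join every node of the complete $b$-ary tree of depth $J$ to one extra node $z$, so that $n\le2b^J$. Apply Lemma 3 with $q=1$, which gives $\Lambda^2\ge2^{J-1}$.

The leaves have no traffic, and each non-leaf originates at most two units and terminates at most two. Route all traffic by way of $z$. A non-leaf $u$ sends evenly over the paths $u\to c\to z$ and receives evenly over the paths $z\to c\to u$, where $c$ ranges over its children. No link then carries more than $2/b\le\rho$. $\square$

For random graphs, no hop bound is needed. Let $G(n,\Delta/n)$ contain each edge independently with probability $\Delta/n$. Assume that $\Delta/\log n\to\infty$, and put

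$$d=\frac{\log n}{\log\Delta}.$$

The diameter of this graph is $d+O(1)$ with high probability, that is, with probability tending to one [4], [5].

**Theorem 4:** Let $\Delta\le n$ and $\Delta/\log n\to\infty$. There is a constant $K=K(\rho,\kappa)$ such that, with high probability, $G(n,\Delta/n)$ has both of the following properties.

(i) For all capacities satisfying (A1) and all $\rho$-routable traffic,
$$\Lambda^2\le K\,d\,2^{d(1+K/\log\Delta)}.$$

(ii) With unit capacities, some $\rho$-routable traffic has
$$\Lambda^2\ge2^{-17}\,d\,2^d.$$

The proof is given in the Appendix.

### D. Summary of the Results

In the first two corollaries, $\Lambda_{\rm worst}$ is the supremum of $\Lambda$ in $G(n,\Delta/n)$ over all capacities and traffic satisfying (A1) and (A2). Both corollaries follow directly from Theorem 4 and hold with high probability.

**Corollary 1:** If $\log\Delta\ge\sqrt{\log n}$, then $\Lambda_{\rm worst}=\Theta(\sqrt d\,2^{d/2})$. In particular, if $\Delta=n^\delta$ for a fixed $0<\delta\le1$, then

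$$\Lambda_{\rm worst}=\Theta\big(\delta^{-1/2}\,2^{1/(2\delta)}\big).$$

The implied constants depend only on $\rho$ and $\kappa$.

**Corollary 2:** If $\Delta/\log n\to\infty$, then $\Lambda_{\rm worst}$ is bounded if $d$ is bounded, and tends to infinity if $d$ does. If $\Delta=(\log n)^a$ for a fixed $a>1$, then

$$\Lambda_{\rm worst}=n^{(\log2+o(1))/(2a\log\log n)},$$

which exceeds every power of $\log n$.

**Corollary 3:** Every sequence of valid routings whose cost tends to the optimal cost has $(1-\rho_{\max})^{-1}\ge\Lambda$, where $\rho_{\max}$ is the supremum of its utilizations. On the networks of Theorem 2, the factor $(1-\rho_{\max})^{-15}$ is therefore $\Omega(n^{15\gamma})$ for every convergent algorithm. This holds although the demands, capacities, hop distances and shortest-hop utilizations all stay within fixed bounds.

*Proof:* The cost is strongly convex in the link flows, so these flows tend to $F^*$. $\square$

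The upper bounds also have an algorithmic use. The implementation discussed in [1] replaces the link cost by a convex quadratic above a utilization threshold of $0.95$. If the threshold exceeds $1-1/\Lambda$, the derivatives at $F^*$ are unchanged, and the optimal routing remains optimal. Theorems 1 and 4(i) thus supply safe thresholds in advance. Under the hypotheses of Theorem 4 with $\Delta=n^\delta$, a threshold independent of $n$ suffices.

## V. COMPARISON WITH PREVIOUS RESULTS AND CONCLUSIONS

### A. Comparison with Previous Results

The bounds of [1] are conditional on $\rho_{\max}$, and they are neither used nor contradicted here. The present results concern that condition. In the dense random graphs of [1, Corollaries 1 and 2], light traffic keeps the optimum a constant distance from saturation. In the wider range of [1, Corollary 3] it need not, and $(1-\rho_{\max})^{-1}$ can outgrow every poly-logarithmic function.

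Lemma 1 is the usual variational inequality argument for equilibrium flows; see [6], [7]. It yields only $\Lambda=O(\sqrt m)$. Theorem 1 replaces the exponent $1/2$ by the exact value $\gamma$, which is $1/4$ when $h=2$ and $\rho=1/2$.

The closest earlier work known to the author is that of Kannan, Busch and Vasilakos [8]. For atomic congestion games with $m$ resources and delays of degree $k$, they show that the worst equilibrium congestion exceeds the optimal congestion by a factor $\Theta(m^{1/(k+1)})$. Busch and Magdon-Ismail [9] bound the same ratio in terms of path length when players minimize their own bottleneck. Both papers count resources at successive congestion levels, as Lemma 2 does. They do not treat the $M/M/1$ optimum or random graphs, and the exponent in [8] does not involve a hop bound or a load level. Maximum path latency, which is a different quantity, is studied in [7] and [10]. The latter paper obtains exponential gaps in specially built multicommodity networks.

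On expanders, electrical routing comes within a logarithmic factor of the best utilization [11], [12]. That scheme routes each commodity independently of the others, so the cascade of Lemma 3 does not arise. Trees attached to expanders are used in [13] to congest shortest-hop routing. Theorem 4(ii) instead finds the tree inside a random graph, and it applies to a routing that adapts to the load.

Several tools are borrowed. The recursion in Example 1 and Theorem 2 is modeled on the diamond graphs of metric embedding [14]. The pruning in Proposition 2 is a standard device for expanders with faults [15]. Proposition 5 combines the theorem of Leighton and Rao [16] with two-phase routing [17].

### B. Conclusions

Light traffic does not by itself keep the minimum-delay routing away from saturation. With capacities in a fixed range and a light routing on $h$-hop paths, the longest queue obeys a sharp power law in the number of links. In random graphs with $\Delta/\log n\to\infty$, its worst case grows exponentially with the diameter, with base $\sqrt2$.

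The results have three limits. First, the upper bounds concern the optimum, and the iterates of an algorithm may be more congested. Second, the traffic in Theorem 4(ii) is chosen with knowledge of the graph, so no claim is made about typical traffic. Third, Theorem 4 does not cover $\Delta=O(\log n)$, and it leaves a gap of $2^{O(d/\log\Delta)}$ when $\log\Delta$ is much smaller than $\sqrt{\log n}$. The first of these is the natural next problem, since an upper bound along the iterates would determine $\rho_{\max}$ itself.

## APPENDIX

This appendix proves Theorem 4 by way of five propositions. Throughout, $G=G(n,\Delta/n)$, $\Delta/\log n\to\infty$, and $n$ is large. The node set is $\mathcal V$, and $N(\mathcal T,\mathcal U)$ is the number of links from $\mathcal T$ to $\mathcal U$, so that $N(\mathcal T,\mathcal U)=N(\mathcal U,\mathcal T)$.

Besides the usual Chernoff bounds, the following form is used. A sum of independent indicators with mean at most $\mu$ is at least $x$ with probability at most $(3\mu/x)^x$.

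**Proposition 1:** Fix $0<\eta\le1/10$ and put $\beta=\eta^2/108$. With high probability:

(R1) All degrees lie in $[(1-\eta)\Delta,(1+\eta)\Delta]$.

(R2) $N(\mathcal T,\mathcal U)\le\eta\Delta|\mathcal T|$ whenever $|\mathcal U|\le\beta\min\{\Delta|\mathcal T|,n\}$.

(R3) $N(\mathcal T,\mathcal U)\ge\Delta|\mathcal T||\mathcal U|/(2n)$ whenever $\mathcal T$ and $\mathcal U$ are disjoint and either both have at least $\beta n$ nodes or $\mathcal U=\mathcal V\setminus\mathcal T$.

*Proof:* Property (R1) follows from the Chernoff bound.

For (R3), a given pair of sets fails with probability at most $\exp(-\Delta|\mathcal T||\mathcal U|/(8n))$. The union bounds for the two cases are $4^n\exp(-\beta^2\Delta n/8)$ and $\sum_{t\ge1}n^t\exp(-\Delta t/16)$. Both tend to zero.

For (R2), let $t=|\mathcal T|\ge1$. It suffices to consider sets $\mathcal U$ of size $y=\lfloor\beta\min\{\Delta t,n\}\rfloor$. Failure requires at least $\eta\Delta t/2$ edges among at most $ty$ pairs. Since $y/n\le\eta^2/108$, this has probability at most

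$$\Big(\frac{6y}{\eta n}\Big)^{\eta\Delta t/2}\le\Big(\frac y{3n}\Big)^{\eta\Delta t/4}.$$

There are at most $(3n/y)^y\le(3n/y)^{\eta\Delta t/8}$ choices of $\mathcal U$ and at most $n^t$ choices of $\mathcal T$. The total probability is at most $\sum_{t\ge1}(n3^{-\eta\Delta/8})^t$, which tends to zero. $\square$

*Additional Notation*

In Propositions 2 and 3, assume (A1), (A2) and (R1)–(R3), with

$$\theta=1-\rho,\qquad\eta=\frac\theta{10\kappa},\qquad L=\frac{32}{\beta^2\theta^2},\qquad M=\Big\lceil\frac{\log n}{\log(\beta\Delta/2)}\Big\rceil.$$

A link is *long* if $\ell_e>L$. A long link has utilization above $1-L^{-1/2}\ge1-\theta/2$. By Lemma 1 and $m\le2\Delta n$, at most $\beta^2\Delta n/16$ links are long. An edge is *short* if neither of its two links is long.

Given a node $z$, define

$$f(v)=\mathrm{dist}(v,z)+\mathrm{dist}(z,v),\qquad\mathcal V_H=\{v:f(v)>H\}.$$

**Proposition 2:** There is a node $z$ for which $|\mathcal V_{(4M+2)L}|<\beta n$.

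*Proof:* Start with $\mathcal X=\emptyset$. Repeatedly add to $\mathcal X$ any node for which more than $\Delta/2$ of its edges either lead into $\mathcal X$ or are not short. Suppose that $|\mathcal X|$ reaches $t=\lfloor\beta n\rfloor$. At that moment, (R2) gives

$$\Delta t/2<N(\mathcal X,\mathcal X)+2\cdot\beta^2\Delta n/16\le\eta\Delta t+\beta^2\Delta n/8.$$

This is impossible, because $t\ge\beta n/2$ and $\eta\le1/10$. The process therefore stops with $|\mathcal X|<\beta n$.

Let $\mathcal Y=\mathcal V\setminus\mathcal X$. Each node of $\mathcal Y$ has at least $(\frac12-\eta)\Delta>\eta\Delta$ short edges into $\mathcal Y$. By (R2), the short edges from any nonempty $\mathcal T\subseteq\mathcal Y$ reach more than $\beta\min\{\Delta|\mathcal T|,n\}$ nodes of $\mathcal Y$. Hence every node of $\mathcal Y$ reaches at least $\beta n$ nodes within $M$ short edges.

Two such sets either meet or, by (R3), are joined by at least $\beta^2\Delta n/2$ edges, one of which must be short. Any two nodes of $\mathcal Y$ are thus joined by at most $2M+1$ short edges. Take any $z\in\mathcal Y$. $\square$

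**Proposition 3:** If $H\ge0$ and $\mathcal V_H$ is nonempty, then

$$|\mathcal V_{H/2-L}|>\beta\min\{\Delta|\mathcal V_H|/2,\ n\}.$$

*Proof:* Every $v\in\mathcal V_H$ has $\mathrm{dist}(v,z)>H/2$ or $\mathrm{dist}(z,v)>H/2$. Reversing all links and all OD pairs preserves the hypotheses and $f$, and it exchanges these two cases. It may therefore be assumed that

$$\mathcal T=\{v\in\mathcal V_H:\mathrm{dist}(v,z)>H/2\}$$

contains at least half of $\mathcal V_H$. Put $\mathcal U=\mathcal V_{H/2-L}$, which contains $\mathcal T$, and suppose that the claim fails. Then $N(\mathcal T,\mathcal U)\le\eta\Delta|\mathcal T|$ by (R2).

Call the links from $\mathcal T$ to $\mathcal V\setminus\mathcal U$ *exits*, and let $\Gamma$ be their total capacity. By (R1),

$$\Gamma\ge(1-2\eta)\Delta|\mathcal T|\ge\Delta|\mathcal T|/2.\tag{A.1}$$

An exit $(u,v)$ has length at least $\mathrm{dist}(u,z)-\mathrm{dist}(v,z)>L$. Every exit is therefore long, and the total flow on the exits exceeds $(1-\theta/2)\Gamma$.

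Now consider a path with positive flow. Each exit $(u,v)$ on it ends a maximal run of consecutive nodes in $\mathcal T$. Suppose that this run is entered from a node $s\notin\mathcal U$. By (OC), the subpath from $s$ to $v$ is shortest, so

$$\mathrm{dist}(s,u)+\mathrm{dist}(u,v)=\mathrm{dist}(s,v)\le\mathrm{dist}(s,z)+\mathrm{dist}(z,v).$$

It follows that

$$f(u)\le\mathrm{dist}(z,s)+\mathrm{dist}(s,u)+\mathrm{dist}(u,v)+\mathrm{dist}(v,z)\le f(s)+f(v)<H.$$

This contradicts $u\in\mathcal T$. Hence every such run either begins at the origin of the path or is entered from $\mathcal U$.

By (A2), the traffic originating in $\mathcal T$ is at most $\rho$ times the capacity of the links with tails in $\mathcal T$. It is thus at most $\rho(\Gamma+\kappa\eta\Delta|\mathcal T|)$. The flow on the links from $\mathcal U$ to $\mathcal T$ is at most $\kappa\eta\Delta|\mathcal T|$. Therefore

$$(1-\theta/2)\Gamma<\rho\Gamma+2\kappa\eta\Delta|\mathcal T|.$$

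This says that $\Gamma<\frac25\Delta|\mathcal T|$, contrary to (A.1). $\square$

**Proposition 4:** Fix $0<\eta\le1/10$ and let $d\ge13$. Put $J=\lfloor d\rfloor-4$ and $q=\lfloor J/8\rfloor$. With high probability, $G$ contains a set $\mathcal S$ that satisfies the hypotheses of Lemma 3 and the following conditions:

- $|\mathcal S|\le2n/\Delta^4$;
- every non-leaf has at most $4\eta\Delta$ outside neighbors;
- every outside node has at most $\eta\Delta+1$ neighbors in $\mathcal S$.

*Proof:* Let $b=\lceil(1-\eta)\Delta\rceil$. Grow a complete $b$-ary tree of depth $J$ in breadth-first order. To process a node $u$, test its pairs with nodes not yet in the tree, one at a time, until $b$ edges are found. None of these pairs has been tested before.

The tree never has more than $2\Delta^J\le2n/\Delta^4$ nodes. Each step therefore fails with probability $\exp(-\Omega(\eta^2\Delta))$, and the whole construction succeeds with high probability.

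Condition on the outcomes of the tests, and call the edges of $G$ that are not tree edges *extra*. They are present independently, each with probability $\Delta/n$ or zero. The number of extra edges from a given node to the tree has mean at most $2\Delta^{-3}$.

Call a tree node *spoiled* if it has an extra edge to an earlier tree node. Different nodes are spoiled independently, so the number of spoiled children of a given node is a sum of independent indicators with mean at most $2\Delta^{-2}$. Each of these counts reaches $\eta\Delta$ with probability at most $2^{-\eta\Delta}=o(1/n)$. With high probability, then, every node has fewer than $\eta\Delta$ extra edges to the tree and fewer than $\eta\Delta$ spoiled children.

Without the conditioning, the expected number of nodes on cycles of at most $2q+1$ edges is at most $\Delta^{2q+1}$. With high probability there are at most $\Delta^{2q+2}$ such nodes. *Mark* the leaves among them. Working upward, mark every node that has at least $\eta\Delta$ marked children. A marked root would require at least $(\eta\Delta)^J\ge\Delta^{J/2}$ marked leaves. Since $J\ge9$, one has $J/2>2q+2$, so the root is unmarked.

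Delete all spoiled or marked nodes together with their descendants, and let $\mathcal S$ be what remains. No extra edge joins two nodes of $\mathcal S$, so the remaining tree is induced. Every non-leaf keeps at least $(1-3\eta)\Delta$ children, and no leaf lies on a cycle of at most $2q+1$ edges. By (R1), a non-leaf has at most $4\eta\Delta$ outside neighbors and a leaf has at least two. An outside node has at most one tree edge into $\mathcal S$, namely the edge to its parent. $\square$

**Proposition 5:** Assume (R3) and unit capacities. Suppose that every node originates at most $\sigma\Delta$ and terminates at most $\sigma\Delta$, and that the total traffic $R$ is at most $n$. Then some routing has all link flows at most $8\sigma+O((\log n)/\Delta)$.

*Proof:* First move the traffic from its origins to relay nodes so that every node holds $R/n$. This is a single-commodity problem. The net supply of a set $\mathcal T$ is at most $\sigma\Delta|\mathcal T|$. It is also at most $(R/n)(n-|\mathcal T|)\le\sigma\Delta(n-|\mathcal T|)$. By (R3), at least $\frac14\Delta\min\{|\mathcal T|,n-|\mathcal T|\}$ links leave $\mathcal T$. The max-flow min-cut theorem therefore gives a solution with link flows at most $4\sigma$. Treat the destinations in the same way, with the directions reversed.

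It remains to route traffic between relays, with every node originating and terminating $R/n\le1$. Send each demand through all $n$ nodes in equal shares. Each of the two resulting stages has at most $1/n$ per ordered pair of nodes.

The theorem of Leighton and Rao [16] applies to an undirected graph in which every cut $(\mathcal T,\mathcal V\setminus\mathcal T)$ has at least $\varphi|\mathcal T|(n-|\mathcal T|)$ edges. It states that $\Omega(\varphi/\log n)$ can be sent between all pairs simultaneously, with at most one unit on each edge. By (R3) one may take $\varphi=\Delta/(2n)$, so both stages need link flows of only $O((\log n)/\Delta)$. Concatenate the routes and remove any cycles. $\square$

**Proof of Theorem 4, Part (i):** Assume (R1)–(R3), which depend only on the graph. Fix the capacities and the traffic, and take $z$ from Proposition 2. Put

$$H_i=2^i(4M+4)L-2L,$$

so that $H_0=(4M+2)L$ and $H_{i+1}/2-L=H_i$. Every set $\mathcal V_{H_i}$ has fewer than $\beta n$ nodes. If $\mathcal V_{H_{i+1}}$ is nonempty, Proposition 3 therefore gives

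$$|\mathcal V_{H_i}|>(\beta\Delta/2)\,|\mathcal V_{H_{i+1}}|.$$

Since $(\beta\Delta/2)^M\ge n$, the set $\mathcal V_{H_M}$ is empty.

A link without flow has $\Lambda_e=1$. A link $e=(u,v)$ with positive flow is a shortest path from $u$ to $v$, so $\ell_e\le f(u)+f(v)\le2H_M$. Hence

$$\Lambda^2\le8\kappa L(M+1)2^M.$$

For large $n$ one has $M\le1+d\,(1+2\log(2/\beta)/\log\Delta)$ and $M+1\le4d$. This proves (i).

**Proof of Theorem 4, Part (ii):** If $d<13$, then $d2^d<2^{17}$, and the claim follows from $\Lambda\ge1$.

Otherwise, apply Propositions 1 and 4 with $\eta=\rho/50$, and take the traffic of Lemma 3. Every node originates and terminates at most $5\eta\Delta$. The total traffic is at most the number of links touching $\mathcal S$, which is at most $8n/\Delta^3\le n$. By Proposition 5, the traffic can be routed with link flows at most $40\eta+o(1)$, and this is below $\rho$ for large $n$.

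Finally, $q\ge J/16$ and $J\ge\max\{d-5,\,d/2\}$, so

$$\Lambda^2\ge q2^{J-1}\ge2^{-11}d\,2^d.\qquad\square$$
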